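# A short convergence proof of policy iteration for robust nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha and Ghate designed a finitely implementable policy iteration algorithm for robust nonstationary Markov decision processes (MDPs). They showed that its costs-to-go decrease pointwise to the optimal ones and that its policies approach the set of optimal policies. We give an elementary proof of both results. A policy that fails the algorithm's update test at a given horizon is nearly optimal, and the pigeonhole principle forces such a failure at every horizon. The proof uses neither a compactness argument nor an estimate of the size of an improvement. It also yields an explicit error bound and shows that the steepest descent rule is unnecessary.

## 1 Introduction

Policy iteration alternates between evaluating a policy and switching to actions that the evaluation shows to be better [6]. For a stationary MDP with finitely many states and actions, its convergence is easy to prove. Every switch is a strict improvement, so none of the finitely many policies can recur, and a policy that admits no switch is optimal (Theorem 6.4.2 in [10]).

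When the data vary over an infinite horizon, there are infinitely many policies, and a policy cannot in general be evaluated in finite time. Ghate and Smith [5] therefore evaluated a finite truncation of the current policy, and lengthened it until some switch gained more than the truncation error. Sinha and Ghate [12] carried this method over to robust MDPs, in which an adversary selects the transition probabilities [7, 9]. Their main results are value convergence and policy convergence (Theorems 3.7 and 3.8 in [12]).

The proof in [12] builds on that in [5] and studies the iterates in the limit. It bounds the gain from each switch and sums the gains through a potential function. It then appeals to the proof of Lemma 5.7 in [5] to show that the truncation lengths diverge and the steepest descents vanish. Finally, it extracts nested convergent subsequences of policies, costs-to-go and adversarial distributions, identifies their limits, and derives a contradiction if the limiting policy is not optimal.

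Later simplex methods cover countable-state MDPs [8], infinite network flows [11] and countably infinite linear programs [3]. Recent iteration bounds for robust policy iteration [1, 15] concern finite stationary models with exact evaluation. We know of no earlier simplification of the proof in [12].

Our idea is to study the moments at which the update test *fails*. Fix a horizon $M$. Until the test has failed at $M$, the algorithm changes actions only in the first $M$ periods. It thus moves within a finite set of policies, and the classical argument shows that it cannot do so forever. When the test does fail at $M$, a one-line induction shows that the current policy is nearly optimal. All later policies are at least as good. These observations replace Lemmas 3.1, 3.3, 3.5 and 3.6 of [12], the argument imported from [5], and the passage to subsequential limits.

The tools are standard. Our Lemmas 3.1 and 3.2 are Lemma 3.2 and the qualitative part of Lemma 3.4 in [12], and we prove both in full. Our Lemma 3.3 is a finite-horizon form of the familiar Bellman residual bound (see, for example, [13]). The operator notation follows Denardo [2], and policy convergence comes from the usual action elimination reasoning (see, for example, [14]). Making finitely many pivots on each of a sequence of growing truncations is also the principle of the shadow simplex method [4], which is a different algorithm. Our contribution is to observe that the algorithm of [12] passes through such finite stages without modification, and that this suffices for convergence.

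## 2 Problem setup and algorithm

We use the model of [12]. The periods are $n=1,2,\ldots$, the states are $\mathcal S=\{1,\ldots,S\}$, the actions are $\mathcal A=\{1,\ldots,A\}$, and the discount factor is $0\le\lambda<1$. When action $a$ is taken in state $s$ in period $n$, an adversary picks the distribution of the next state $s'$ from a nonempty compact set $\mathcal P^a_{n,s}$ of probability vectors. This choice is not restricted by the adversary's other choices. The transition costs $c_n(s,a,s')\in[0,c]$. Put $C=c/(1-\lambda)$.

For $x\in\mathbb R^S$, let

$$H_n(s,a,x)=\max_{p\in\mathcal P^a_{n,s}}\sum_{s'\in\mathcal S}p(s')\,[c_n(s,a,s')+\lambda x(s')].$$

Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. Each $p$ is nonnegative and sums to one. Hence, for every scalar $d\ge0$,

$$x\le y+d\quad\Longrightarrow\quad H_n(s,a,x)\le H_n(s,a,y)+\lambda d. \tag{1}$$

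A policy $\pi$ assigns an action $\pi_n(s)$ to each pair $(n,s)$. Its worst-case expected discounted cost from state $s$ in period $n$ is $v^\pi_n(s)$, which depends only on $\pi_n,\pi_{n+1},\ldots$. The least such cost over all policies is $v^*_n(s)$, so $0\le v^*_n\le v^\pi_n\le C$. A policy is optimal if $v^\pi=v^*$.

As in [12], our starting point is the pair of robust dynamic programming equations [7]

$$v^\pi_n(s)=H_n(s,\pi_n(s),v^\pi_{n+1}), \tag{2}$$

$$v^*_n(s)=\min_{a\in\mathcal A}H_n(s,a,v^*_{n+1}). \tag{3}$$

An action attaining the minimum in (3) is called optimal at $(n,s)$, and a policy all of whose actions are optimal is an optimal policy [7]. We use no other outside results.

In iteration $k$, the algorithm evaluates its current policy $\pi^k$ over a horizon $m$ by the backward recursion

$$v^{k,m}_{m+1}=0,\qquad v^{k,m}_n(s)=H_n(s,\pi^k_n(s),v^{k,m}_{n+1}),\quad n=m,\ldots,1. \tag{4}$$

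The allowance for truncation error in period $n\le m+1$ is $e^m_n=\lambda^{m+1-n}C$. Thus $e^m_{m+1}=C$ and $e^m_n=\lambda e^m_{n+1}$. We say that a triple $(n,s,a)$ with $n\le m$ *passes* if

$$H_n(s,a,v^{k,m}_{n+1})+e^m_n<v^{k,m}_n(s). \tag{5}$$

---

**Algorithm 1** Simple policy iteration with an arbitrary selection rule.

1. Choose an initial policy $\pi^1$ and set $n(0)=1$.
2. For $k=1,2,\ldots$:
   - (a) Set $m=n(k-1)$.
   - (b) Compute $v^{k,m}$ from (4).
   - (c) If no triple passes, *reject* horizon $m$: increase $m$ by one and return to (b).
   - (d) Otherwise, *update*: set $m(k)=m$ and select any passing triple $(n(k),s(k),a(k))$. Obtain $\pi^{k+1}$ from $\pi^k$ by changing the action at $(n(k),s(k))$ to $a(k)$.

---

If iteration $k$ goes on rejecting horizons forever, we say that it *stalls*, and we put $\pi^j=\pi^k$ for all $j>k$. We shall see that this happens exactly when $\pi^k$ is optimal.

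For $\lambda>0$, the algorithm of Sinha and Ghate is a special case of Algorithm 1. It starts from the policy that always takes action 1 and searches over horizons in the same way. At horizon $m$, it minimizes

$$\gamma^{k,m}_n(s,a)=\lambda^{n-1}\big(H_n(s,a,v^{k,m}_{n+1})-v^{k,m}_n(s)\big)$$

over triples with $n\le m$ and $a\ne\pi^k_n(s)$, and it updates at a minimizer if the minimum is below $-\lambda^mC$. Division by $\lambda^{n-1}$ shows that $\gamma^{k,m}_n(s,a)<-\lambda^mC$ is equivalent to (5). Moreover, the current action never passes, by (4). So their algorithm updates exactly when some triple passes, and the triple it selects is a passing one.

The restriction $\lambda>0$ is implicit in [12], whose proofs divide by $\lambda$, and it is needed there. If $\lambda=0$, then $\gamma^{k,m}_n=0$ for $n\ge2$, so no action after period 1 is ever changed. Convergence then fails if, for instance, action 1 always costs 1 and action 2 always costs 0. With the test written as (5), the results below hold for $\lambda=0$ as well.

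## 3 Convergence results

We need three lemmas, each proved by backward induction from (1). The first bounds the truncation error.

**Lemma 3.1.** *For $1\le n\le m+1$, we have $v^{k,m}_n\le v^{\pi^k}_n\le v^{k,m}_n+e^m_n$.*

*Proof.* For $n=m+1$, this reads $0\le v^{\pi^k}_{m+1}\le C$. Recursions (2) and (4) apply the same maps $H_n(s,\pi^k_n(s),\cdot)$. So (1), with $d=0$ and with $d=e^m_{n+1}$, carries the two inequalities from $n+1$ to $n$. □

The second lemma says that an update is a strict improvement.

**Lemma 3.2.** *If iteration $k$ ends in an update, then $v^{\pi^{k+1}}_n(s)\le v^{\pi^k}_n(s)$ for all $(n,s)$, with strict inequality at $(n(k),s(k))$.*

*Proof.* Write $\pi=\pi^k$, $\sigma=\pi^{k+1}$ and $m=m(k)$. At the selected triple $(n,s,a)$, Lemma 3.1, (1) and (5) give

$$H_n(s,a,v^\pi_{n+1})\le H_n(s,a,v^{k,m}_{n+1})+e^m_n<v^{k,m}_n(s)\le v^\pi_n(s). \tag{6}$$

The two policies agree after period $m$, so $v^\sigma_n=v^\pi_n$ for $n>m$. Now let $n\le m$ and suppose that $v^\sigma_{n+1}\le v^\pi_{n+1}$. Then, for every $s$,

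$$v^\sigma_n(s)=H_n(s,\sigma_n(s),v^\sigma_{n+1})\le H_n(s,\sigma_n(s),v^\pi_{n+1})\le v^\pi_n(s).$$

The last step is strict at the updated pair, by (6), and is an equality at every other pair, by (2). □

The third lemma says that a rejection certifies near-optimality.

**Lemma 3.3.** *If iteration $k$ rejects horizon $m$, then $v^{\pi^k}_n\le v^*_n+(m+2-n)\,e^m_n$ for $1\le n\le m+1$.*

*Proof.* By Lemma 3.1, it suffices to prove that

$$v^{k,m}_n\le v^*_n+(m+1-n)\,e^m_n.$$

For $n=m+1$, this reads $0\le v^*_{m+1}$. Suppose it holds for $n+1$, where $n\le m$. Fix $s$, and let $a$ be optimal at $(n,s)$. The triple $(n,s,a)$ does not pass. This fact, followed by (1) with $d=(m-n)e^m_{n+1}$, gives

$$v^{k,m}_n(s)\le H_n(s,a,v^{k,m}_{n+1})+e^m_n\le H_n(s,a,v^*_{n+1})+(m-n)\,e^m_n+e^m_n.$$

The right side equals $v^*_n(s)+(m+1-n)\,e^m_n$, by the choice of $a$. □

It remains to see that every horizon is eventually rejected.

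**Theorem 3.4 (Value Convergence).** *For every $n$ and $s$, the sequence $v^{\pi^k}_n(s)$ is nonincreasing in $k$ and converges to $v^*_n(s)$. More precisely, for all integers $M\ge n$ and $k\ge A^{SM}$,*

$$0\le v^{\pi^k}_n(s)-v^*_n(s)\le(M+2-n)\,\lambda^{M+1-n}\frac{c}{1-\lambda}. \tag{7}$$

*Proof.* Monotonicity follows from Lemma 3.2. Fix $M\ge n$ and put $N=A^{SM}$.

The variable $m$ starts at 1. Step 2(a) never raises it afterwards, because $n(k-1)\le m(k-1)$. It therefore grows only through rejections, one unit at a time. Hence $m\le M$ for as long as horizon $M$ has not been rejected.

Suppose that $M$ is not rejected within the first $N$ iterations. Then none of them stalls, and each updates an action in one of the first $M$ periods. So $\pi^1,\ldots,\pi^{N+1}$ all agree after period $M$. These $N+1$ policies are distinct, by Lemma 3.2. But only $N$ policies agree with $\pi^1$ after period $M$, a contradiction.

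Thus some iteration $j\le N$ rejects $M$. Lemma 3.3 gives (7) for $\pi^j$, and monotonicity extends it to all $k\ge j$. The right side of (7) tends to zero as $M\to\infty$, which proves convergence. □

The termination property in Lemma 3.3 of [12] now follows as a by-product. If iteration $k$ stalls, the sequence of policies is constant from $k$ on, so $\pi^k$ is optimal by Theorem 3.4. Conversely, an optimal policy admits no update, by Lemma 3.2.

For policy convergence, we use the metric of [12],

$$\rho(\pi,\sigma)=\sum_{n=1}^\infty 2^{-n}\frac{\|\pi_n-\sigma_n\|}{1+\|\pi_n-\sigma_n\|},$$

where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^S$. Two policies that agree in the first $M$ periods are at distance at most $2^{-M}$.

**Theorem 3.5 (Policy Convergence).**

1. *For every $M$, there is a $K_M$ such that $\pi^k_n(s)$ is optimal at $(n,s)$ whenever $k\ge K_M$, $n\le M$ and $s\in\mathcal S$.*
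2. *For every $\epsilon>0$, there is a $k_\epsilon$ such that each $\pi^k$ with $k\ge k_\epsilon$ satisfies $\rho(\pi^k,\pi^{*k})<\epsilon$ for some optimal policy $\pi^{*k}$.*
3. *If there is only one optimal policy $\pi^*$, then $\pi^k\to\pi^*$.*

*Proof.* Suppose that $a$ is not optimal at $(n,s)$. Whenever $\pi^k_n(s)=a$, (2) and (1) give

$$v^{\pi^k}_n(s)=H_n(s,a,v^{\pi^k}_{n+1})\ge H_n(s,a,v^*_{n+1})>v^*_n(s).$$

The last gap does not depend on $k$. By Theorem 3.4, therefore, $\pi^k_n(s)=a$ for only finitely many $k$. There are finitely many triples with $n\le M$, so the first claim follows.

For the second claim, choose $M$ with $2^{-M}<\epsilon$ and put $k_\epsilon=K_M$. For $k\ge k_\epsilon$, let $\pi^{*k}$ follow $\pi^k$ through period $M$ and take optimal actions afterwards. All its actions are optimal, so it is an optimal policy, and $\rho(\pi^k,\pi^{*k})\le2^{-M}<\epsilon$. The third claim is a special case of the second. □

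Subsequential convergence follows too. A diagonal selection yields a subsequence of $(\pi^k)$ along which the action at each pair $(n,s)$ is eventually constant. The limit of any such subsequence is optimal, by the first claim.

The proofs also cover the version with several simultaneous switches that is mentioned in [12]. Let Step 2(d) apply any nonempty set of passing triples with distinct pairs $(n,s)$, and let $n(k)$ be any of the updated periods. Then (6) holds at every updated pair, and nothing else changes.

Finally, strict improvement alone does not guarantee convergence to optimality in nonstationary problems [4, 5]. The analysis in [12] addresses this by showing that the improvements are large enough. Theorem 3.4 shows that the order of the search already suffices: the algorithm cannot look beyond period $M$ until it has reached a policy for which no triple passes at horizon $M$.
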